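\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rknorm}[1]{\Vert #1 \Vert_\HH}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A one-square proof of deterministic error bounds\\
for kernel regression under bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the error bound of Maddalena, Scharnhorst and Jones for kernel ridge
regression with bounded measurement noise. By subtracting a multiple of the kernel
from the ground-truth and expanding a single squared norm, we obtain a nonnegative
quadratic whose discriminant yields the bound in its original form. The argument
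uses only the reproducing property and needs no auxiliary lemma. The same square
gives the companion bound for $\varepsilon$-support vector regression. We close by
comparing the proof with the existing ones and relating it to optimal uncertainty
envelopes.
\end{abstract}

\section{Introduction}

A model learned from data is of use in robust control when it comes with an envelope
that is certain to contain the true function. For kernel interpolation of exact
samples, such envelopes go back to the hypercircle inequality of \citet{golomb}; see
\citet{fasshauer} for a survey and \citet{hide} for an extension to inaccurate data.
\citet{maddalena} gave explicit envelopes under bounded noise for two standard
estimators. Their main result concerns kernel ridge regression (KRR), and a second
one concerns $\varepsilon$-support vector regression (SVR).

This work has been continued in several directions. \citet{scharnhorst} centered the
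bound on an arbitrary kernel model and characterized the tightest possible envelope,
a question also studied through duality by \citet{lahr}. \citet{reed}, building on
\citet{hashimoto}, obtained a variant involving the posterior variance of a Gaussian
process. Most recently, \citet{wang} treated vector-valued functions. The derivations
of the closed-form bounds share a common plan: an inequality for exact samples is
established first, and noise and regularization are then added to it.

\medskip\noindent\textbf{Contributions:} We give a shorter, self-contained proof of
the KRR bound \citep[Thm.~1]{maddalena}, with the same conclusion and no additional
hypothesis. The original proof appends the query point $x$ to the data sites and
inverts the enlarged kernel matrix. We leave the sites alone and move the
ground-truth instead, from $f$ to $f-t\,k(x,\cdot)$. The norm budget, the
interpolation error and the power function then appear together, as the three
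coefficients of one quadratic in $t$. No block inversion, Woodbury identity, optimal
recovery theorem or prior interpolation estimate is needed. Taking a discriminant is
of course a classical device, and the closest earlier argument we know is that of
\citet[Lemma~3]{reed}. Subsection~\ref{sec:compare} states what is shared and what
is saved.

\medskip\noindent\textbf{Notation:} Absolute values of vectors and inequalities
between vectors are understood entrywise. The identity matrix is $I$, and $\top$
stands for transposition.

\section{Problem setting}

An unknown function $f:\mathcal{X}\to\R$, the ground-truth, is sampled at sites
$x_1,\dots,x_N\in\mathcal{X}$. For any function $g$ on $\mathcal{X}$, let
$g_X=[g(x_1)\ \dots\ g(x_N)]^\top$. The measurements are
\[
  y=f_X+\delta\in\R^N .
\]

\begin{assumption}\label{as:sites}
No two of the sites coincide.
\end{assumption}

\begin{assumption}\label{as:noise}
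A vector $\bar\delta\in\R^N_{\ge0}$ with $|\delta|\le\bar\delta$ is given.
\end{assumption}

\subsection{The kernel and its RKHS}

Let $k$ be a symmetric, strictly positive-definite kernel on $\mathcal{X}$, and let
$\HH$ be its reproducing kernel Hilbert space (RKHS) \citep{aronszajn}. Thus
$k(x,\cdot)\in\HH$ and $\langle g,k(x,\cdot)\rangle_\HH=g(x)$ for all $g\in\HH$ and
$x\in\mathcal{X}$. The matrix $K=[k(x_i,x_j)]_{i,j}$ is positive-definite by
Assumption~\ref{as:sites}, and we write $K_{Xx}=[k(x_1,x)\ \dots\ k(x_N,x)]^\top$.
For $a\in\R^N$, the model $s_a=\sum_n a_n k(x_n,\cdot)$ satisfies
\begin{equation}\label{eq:rep}
  (s_a)_X=Ka,\qquad \langle g,s_a\rangle_\HH=a^\top g_X,\qquad
  \rknorm{s_a}^2=a^\top Ka .
\end{equation}

\begin{assumption}\label{as:norm}
We have $f\in\HH$, and a number $\Gamma\ge\rknorm{f}$ is given.
\end{assumption}

\begin{definition}
The power function $P\ge 0$ and the constant $\Delta$ are defined by
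\[
  P^2(x)=k(x,x)-K_{Xx}^\top K^{-1}K_{Xx},\qquad
  \Delta=\max_{|\eta|\le\bar\delta}\big(2y^\top K^{-1}\eta-\eta^\top K^{-1}\eta\big).
\]
\end{definition}

The proof below also shows that the expression for $P^2(x)$, and the other quantity
whose square root is taken, are nonnegative.

\section{Bounding the models}

\subsection{Kernel ridge regression analysis}

For $\lambda>0$, the KRR model $s^\ast$ minimizes
$J(s)=\frac1N\Vert y-s_X\Vert_2^2+\lambda\rknorm{s}^2$ over $\HH$. It has the
familiar closed form\footnote{Since $y-K\alpha^\ast=N\lambda\alpha^\ast$, the cross
terms cancel by \eqref{eq:rep}, leaving
$J(s_{\alpha^\ast}+h)=J(s_{\alpha^\ast})+\frac1N\Vert h_X\Vert_2^2+\lambda\rknorm{h}^2$
for every $h\in\HH$.}
\[
  s^\ast(x)=\alpha^{\ast\top}K_{Xx},\qquad (K+N\lambda I)\,\alpha^\ast=y .
\]

\begin{theorem}[{\citealp[Thm.~1]{maddalena}}]\label{thm:krr}
If Assumptions~\ref{as:sites} to~\ref{as:norm} hold, then at every $x\in\mathcal{X}$
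\begin{equation}\label{eq:krr}
\begin{split}
  |s^\ast(x)-f(x)|\le{}& P(x)\sqrt{\Gamma^2+\Delta-y^\top K^{-1}y}
  +\bar\delta^\top|K^{-1}K_{Xx}|\\
  &+\Big|\,y^\top\big(K+\tfrac{1}{N\lambda}KK\big)^{-1}K_{Xx}\Big| .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Write $w=K^{-1}K_{Xx}$ and $\rho=\Gamma^2+\Delta-y^\top K^{-1}y$. For $t\in\R$, let
$g=f-t\,k(x,\cdot)$, so that $g_X=f_X-tK_{Xx}$, and let $a=K^{-1}g_X$. Then
\begin{subequations}\label{eq:chain}
\begin{align}
  0\le\rknorm{g-s_a}^2
  &=\rknorm{g}^2-2a^\top g_X+a^\top Ka=\rknorm{g}^2-g_X^\top K^{-1}g_X
    \label{eq:square}\\
  &=\big(\rknorm{f}^2-f_X^\top K^{-1}f_X\big)
    -2t\big(f(x)-f_X^\top w\big)+t^2P^2(x). \label{eq:quad}
\end{align}
\end{subequations}
Since $f_X=y-\delta$, the constant term equals
$\rknorm{f}^2+(2y^\top K^{-1}\delta-\delta^\top K^{-1}\delta)-y^\top K^{-1}y$, which
is at most $\rho$. If $A-2tB+t^2C\ge0$ for all real $t$, then $A,C\ge0$ and
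$B^2\le AC$. Hence
\begin{equation}\label{eq:disc}
  |f(x)-f_X^\top w|\le P(x)\sqrt{\rho}.
\end{equation}
Multiplying $f_X=K\alpha^\ast-\delta+N\lambda\alpha^\ast$ by $w$ gives
\[
  f_X^\top w=s^\ast(x)-\delta^\top w+N\lambda\,\alpha^{\ast\top}w ,
\]
and so
$|s^\ast(x)-f(x)|\le P(x)\sqrt\rho+\bar\delta^\top|w|+|N\lambda\,\alpha^{\ast\top}w|$.
This is \eqref{eq:krr}, because
$K+\frac1{N\lambda}KK=\frac1{N\lambda}K(K+N\lambda I)$.
\end{proof}

Note that we never divide by $P(x)$: when $C=0$, nonnegativity for all $t$ forces
$B=0$. Query points that are data sites therefore need no separate treatment.
Continuity of $k$, compactness of $\mathcal{X}$ and strict positivity of
$\bar\delta$, which are part of the original setting, play no role.

\subsection{$\varepsilon$-Support vector regression analysis}

The hard-margin SVR model $s^\star$ minimizes $\rknorm{s}^2$ over all $s\in\HH$ with
$|s_X-y|\le\bar\delta$. Its bound comes from the computation just made.

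\begin{theorem}[{\citealp[Thm.~2]{maddalena}}]\label{thm:svr}
Let $d=s^\star_X$. If Assumptions~\ref{as:sites} to~\ref{as:norm} hold, then
$\rknorm{s^\star}^2=d^\top K^{-1}d$ and, at every $x\in\mathcal{X}$,
\begin{equation}\label{eq:svr}
  |s^\star(x)-f(x)|\le P(x)\sqrt{\Gamma^2-\rknorm{s^\star}^2}
  +\bar\delta^\top|K^{-1}K_{Xx}|+|(d-y)^\top K^{-1}K_{Xx}| .
\end{equation}
\end{theorem}

\begin{proof}
Line \eqref{eq:square} holds for every $g\in\HH$ with $a=K^{-1}g_X$. It shows that a
function with samples $v$ has squared norm at least $v^\top K^{-1}v$, with equality
exactly for $s_{K^{-1}v}$. So $d$ is the unique minimizer of $v^\top K^{-1}v$ on the
box $|v-y|\le\bar\delta$, we have $s^\star(x)=d^\top w$, and
\[
  \rknorm{s^\star}^2=d^\top K^{-1}d
  =\min_{|\eta|\le\bar\delta}(y-\eta)^\top K^{-1}(y-\eta)=y^\top K^{-1}y-\Delta .
\]
Thus $\rho=\Gamma^2-\rknorm{s^\star}^2$. It remains to insert
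$f_X^\top w=s^\star(x)-\delta^\top w-(d-y)^\top w$ into \eqref{eq:disc} and use the
triangle inequality.
\end{proof}

In particular, the square roots in \eqref{eq:krr} and \eqref{eq:svr} are the same
number, and the quadratic program defining $\Delta$ is the one that trains the SVR
model. The two bounds differ in their last terms only.

\section{Discussion}

\subsection{Comparing the proofs}\label{sec:compare}

Before its constant term is replaced by $\rho$, the discriminant of \eqref{eq:quad}
is the inequality of \citet{golomb}, which has therefore been proved above and not
assumed. We review the other routes to Theorem~\ref{thm:krr} that we know of.

\textit{Enlarging the dataset:} \citet{maddalena} use the optimal recovery theorem
to bound the norm of the interpolant on $N+1$ sites. They invert the bordered kernel
matrix, treat the data sites as a separate case, add a lemma on perturbed norms, and
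apply Woodbury's identity twice. \citet{scharnhorst} and \citet{wang} shorten the
last stage by comparing the model with the interpolant of the noisy data, and the
last stage of our proof is a form of that comparison. Both retain the block
inversion, for which the two lines \eqref{eq:chain} are substituted here.

\textit{Orthogonal projection:} The block inversion can also be avoided by starting
from $|f(x)-\bar s(x)|\le P(x)\rknorm{f-\bar s}$, where $\bar s=s_{K^{-1}f_X}$
\citep{fasshauer}, as \citet{maddalena} point out. Written in full, this route has
four steps. One shows that $f-\bar s$ is orthogonal to every $k(x_n,\cdot)$,
represents the interpolation error by an element of $\HH$ whose norm is computed to
be $P(x)$, applies the Cauchy--Schwarz inequality, and evaluates
$\rknorm{f-\bar s}$ by Pythagoras' theorem. In our proof, the two norms and the
inner product are read off one expansion, and the nonnegativity of that same
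expansion supplies the inequality between them. No orthogonality relation has to be
checked.

\textit{A modified inner product:} \citet[Lemma~3]{reed} apply the Cauchy--Schwarz
inequality to the form
$\langle g,h\rangle_\HH-g_X^\top(K+\sigma^2I)^{-1}h_X$ with $\sigma>0$. Positivity of
the form rests on the minimum-norm property of interpolants, taken as known, and on a
comparison of $K$ with $K+\sigma^2I$. To reach \eqref{eq:krr}, one must still pass to
$\sigma=0$ and recenter the bound. Our quadratic is their form at $\sigma=0$,
evaluated on $f-t\,k(x,\cdot)$, so the underlying geometry is the same. Writing it as
an explicit square establishes its positivity and the required instance of
Cauchy--Schwarz in one calculation.

The gain is thus one of economy, and there seems to be little left to remove. If
$y=f_X=K_{Xx}=0$ and $\Gamma=\rknorm{f}$, then $\Delta=0$ and \eqref{eq:krr} reads
$|f(x)|\le\sqrt{k(x,x)}\,\rknorm{f}$. The textbook proof of this special case takes
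one square and one discriminant, and the proof of the whole theorem takes no more.

\subsection{On the connection with optimal envelopes}

The shift used in the proof also reaches the best possible bound. Nothing in this
subsection is needed for Theorems~\ref{thm:krr} and~\ref{thm:svr}. Let
\begin{align*}
  F(x)&=\sup\{h(x):h\in\HH,\ \rknorm{h}\le\Gamma,\ |h_X-y|\le\bar\delta\},\\
  m(z)&=\min\{\rknorm{g}^2:g\in\HH,\ |g_X-z|\le\bar\delta\}
\end{align*}
be the tightest upper envelope and the optimal SVR cost for labels $z\in\R^N$. The
function $f-t\,k(x,\cdot)$ fits the labels $y-tK_{Xx}$ within the noise bound, so its
squared norm is at least $m(y-tK_{Xx})$. Optimizing this observation over $t$ loses
nothing.

\begin{proposition}\label{prop:opt}
If Assumptions~\ref{as:sites} to~\ref{as:norm} hold, then at every $x\in\mathcal{X}$
\[
  F(x)=\inf_{t>0}U(t),\qquad U(t)=\frac{\Gamma^2+t^2k(x,x)-m(y-tK_{Xx})}{2t}.
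\]
\end{proposition}

This is a restatement of the dual problem of \citet{scharnhorst}, in which $1/(2t)$
is the multiplier of the norm constraint and the other multipliers have been
minimized out. A direct proof, needing no constraint qualification, is given in
Appendix~\ref{app:opt}.

\section{Final remarks}

The deterministic KRR and SVR bounds were derived from the nonnegativity of a single
squared norm. The estimator enters only after \eqref{eq:disc}, through a linear
identity. The shape of the noise set enters only through $\Delta$ and the estimate
$|\delta^\top w|\le\bar\delta^\top|w|$. Theorem~\ref{thm:krr} therefore holds, with
the same proof, for any compact noise set $\mathcal{E}\subset\R^N$, provided that
$\Delta$ is computed over $\mathcal{E}$ and the middle term of \eqref{eq:krr} is
replaced by $\max_{\eta\in\mathcal{E}}|\eta^\top w|$.

\appendix

\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

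The set $\mathcal{C}=\{h\in\HH:|h_X-y|\le\bar\delta\}$ is closed and convex, and it
contains $f$. For $t\ge0$, let $h_t$ be the point of $\mathcal{C}$ nearest to
$t\,k(x,\cdot)$. Projection onto a closed convex set is nonexpansive, so $h_t$
depends continuously on $t$. Moreover, $\rknorm{h_0}\le\rknorm{f}\le\Gamma$.

Substituting $g=h-t\,k(x,\cdot)$ in the definition of $m$ gives
$m(y-tK_{Xx})=\min_{h\in\mathcal{C}}\rknorm{h-t\,k(x,\cdot)}^2$. After expanding the
square, we find for $t>0$
\[
  U(t)=\max_{h\in\mathcal{C}}\Big(h(x)+\frac{\Gamma^2-\rknorm{h}^2}{2t}\Big)
      =h_t(x)+\frac{\Gamma^2-\rknorm{h_t}^2}{2t}.
\]
The first expression shows that $U(t)\ge F(x)$. For the converse, continuity leaves
three possibilities.
\begin{itemize}
\item $\rknorm{h_t}=\Gamma$ for some $t>0$. Then $U(t)=h_t(x)\le F(x)$.
\item $\rknorm{h_t}<\Gamma$ for all $t>0$. Then $U(t)\le F(x)+\Gamma^2/(2t)$, and we
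let $t\to\infty$.
\item $\rknorm{h_t}>\Gamma$ for all $t>0$. Then $U(t)\le h_t(x)$, which tends to
$h_0(x)\le F(x)$ as $t\to0$.
\end{itemize}
In each case $\inf_{t>0}U(t)\le F(x)$. \qed

\end{document}
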